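# Optimal convergence rates for memoryless extremum seeking with an unknown optimal value

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a feedback $\dot x=u(t,J(x))$ with bounded derivatives can approach a nondegenerate minimizer of $J$ when the minimal value is unknown. Suppose that $u$ has $m$ bounded derivatives in time and $k\ge1$ in the measured cost, and put $p=1+\frac{m}{m+1}\cdot\frac{k-1}{k}$. Then the error is $o(t^{-1/p})$ only for a null set of pairs of minimal values and initial states. For uniformly analytic feedbacks, the corresponding barrier is $1/(\sqrt t\ln t)$. Given a lower bound on the curvature, explicit step-size rules attain all these rates semi-globally. Controllers with bounded gains and contracting filters are subject to the barrier $1/t$.**

## I. Introduction

Extremum seeking controllers minimize a cost $J$ using only its measured values. In the Lie bracket approach [1], [2], oscillating inputs make the state follow a gradient flow on average, and a residual oscillation usually remains. This oscillation can be removed if the minimal value of $J$ is known [3], [4]. Without such knowledge, exact convergence has been obtained with additional controller states [5] and with growing gains [6], [7].

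Grushkovskaya and Ebenbauer [8] consider the problem of achieving exact convergence by a memoryless feedback

$$\dot x=u(t,J(x)). \tag{1}$$

They solve it with the system

$$\dot x=\gamma(t)\sum_{j=1}^n2\sqrt{\frac{\pi j}{\varepsilon}}\Big(F_{1j}(J(x))\cos\frac{2\pi jt}{\varepsilon}+F_{2j}(J(x))\sin\frac{2\pi jt}{\varepsilon}\Big)e_j, \tag{2}$$

where $F_{1j}F_{2j}'-F_{2j}F_{1j}'=-1$ and the step size $\gamma$ decreases to zero. One of their conditions is $\int^\infty\gamma^2dt=\infty$, so the fastest admissible power law is $\gamma\sim t^{-1/2}$. This raises the question of how much faster any other feedback (1) can be.

Some restriction on $u$ is needed, since rescaling time produces arbitrary rates. We require finitely many, or all, derivatives of $u$ to stay bounded. Bounds on the time derivatives limit the demands on the actuator. Bounds on the derivatives in the cost limit the sensitivity to measurement errors.

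The closest rate estimates that we know are those of Yilmaz, Diagne and Krstić [7, Theorem 2]. Their memoryless laws have arbitrary polynomial rates, but the rate established there is at best $t^{-1/4}$ when the derivative of $u$ in the cost is bounded. The fast rates in [9] concern an averaged estimate, while the probing amplitude stays fixed. Known lower bounds for gradient-free optimization, such as [10], [11], rely on measurement noise and do not apply to (1). We are not aware of an earlier lower bound for the class (1).

The main contribution of this paper is the optimal rate for each degree of smoothness of $u$. The lower bounds assume no periodicity, averaging or control-affine structure. They show that the rate $t^{-1/2}$, which we prove to be optimal for (2), can be improved by exactly a factor $\ln t$ with analytic feedback. A gain by a power of $t$ is possible only if some derivative of $u$ is unbounded.

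The proofs combine two estimates. First, fast convergence requires fast contraction of volume, and hence a large derivative of $u$ in the cost. Second, $u$ must be small at every minimal value for which convergence is fast, and smoothness then makes that derivative small. Volume counting is familiar from data-rate theorems [12], and our use of maximal functions follows the pointwise interpolation inequalities of [13].

*Notations:* $e_j$ – the $j$-th unit vector; $B_\delta(x^*)$ – the open ball of radius $\delta$ about $x^*$;
$|E|$ – the Lebesgue measure of $E$; $1_E$ – its indicator function;
$z$ – the cost argument of $u$;
$\mathcal Mf(t)=\sup_{h>0}\frac1{2h}\int_{t-h}^{t+h}|f|$ – the maximal function. For $q>1$, it satisfies $\|\mathcal Mf\|_{L^q}\le C_q\|f\|_{L^q}$ [14, Ch. I].

## II. Main results

### A. Problem statement and classes of feedbacks

Let $D\subset\mathbb R^n$ be a domain and $x^*\in D$. We write the cost as

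$$J=J_0+c,\qquad J_0(x^*)=0,$$

where $c\in\mathbb R$ is the unknown optimal value. Throughout, we make the same assumption on the cost as in [8].

*Assumption 1:* $J_0\in C^2(D)$, and there are $\mu_1,\mu_2>0$ such that, for all $x\in D$,

$$(\nabla J_0(x),x-x^*)\ge\mu_1\|x-x^*\|^2,\qquad\|\nabla J_0(x)\|\le\mu_2\|x-x^*\|.$$

We consider the following classes of feedbacks $u:[t_0,\infty)\times\mathbb R\to\mathbb R^n$.

- For integers $m\ge0$ and $k\ge1$, we write $u\in\mathcal U^{m,k}$ if $\partial_t^iu$, $0\le i\le m$, and $\partial_z^ju$, $1\le j\le k$, are continuous and are bounded on $[t_0,\infty)\times I$ for every bounded interval $I$.
- We write $u\in\mathcal U^{\rm an}$ (uniformly analytic) if $u$ is smooth and, for every bounded interval $I$, there are $M,b>0$ such that $\|\partial_t^ju\|,\|\partial_z^ju\|\le Mj!\,b^{-j}$ on $[t_0,\infty)\times I$ for all $j\ge0$.

A pair $(c,x^0)$ is called *convergent* if the solution of (1) with $x(t_0)=x^0$ exists in $D$ for all $t\ge t_0$ and tends to $x^*$. Put

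$$s=\frac m{m+1},\qquad p=1+s\,\frac{k-1}k\in[1,2). \tag{3}$$

### B. Optimal convergence rates

The first result is a counterpart of the condition $\int^\infty\gamma^2dt=\infty$ that applies to every feedback in $\mathcal U^{m,k}$.

**Theorem 1:** *Let $u\in\mathcal U^{m,k}$, let $I$ be a bounded open interval, and let $M>0$ bound the norms of $u$ and of the derivatives listed above on $[t_0,\infty)\times I$. Then almost every convergent pair $(c,x^0)\in I\times D$ satisfies*

$$\limsup_{T\to\infty}\frac1{\ln T}\int_{t_0}^T\|x(t)-x^*\|^pdt\ \ge\ \frac{\kappa\,n}{\mu_2M^{2-p}}, \tag{4}$$

*where $\kappa>0$ depends only on $m$ and $k$. In particular, the pairs with $\|x(t)-x^*\|=o(t^{-1/p})$ form a null set.*

**Theorem 2:** *If $u\in\mathcal U^{\rm an}$, then the pairs $(c,x^0)$ with $\|x(t)-x^*\|=o\big(1/(\sqrt t\ln t)\big)$ form a null set.*

Both theorems hold for each fixed $J_0$, even if the feedback is designed with knowledge of $J_0$.

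To attain these rates, we use the bounded feedback of [2] with time-varying parameters, as in [7]:

$$u(t,z)=a(t)\omega(t)\sum_{j=1}^n\sqrt{2j}\,\sin\big(j\phi(t)+K(t)z\big)e_j,\qquad\dot\phi=\omega. \tag{5}$$

What is new here is the error estimate, which has the order of the oscillation amplitude $a$.

**Theorem 3:** *Let $a,\omega,K$ be positive $C^2$ functions which, for large $t$, satisfy*

(R1) $a^2\omega K=\lambda/t$ *with a constant* $\lambda>1/\mu_1$;

(R2) $\omega$ *and* $K$ *are bounded away from zero,* $aK\to0$, *and* $ta(t)$ *is nondecreasing;*

(R3) $\dot a/a$, $\dot\omega/\omega$, $\dot K/K$ *are* $O(1/t)$, *and* $\ddot K/K=O(1/t^2)$.

*Then, for any $\delta\in(0,\operatorname{dist}(x^*,\partial D))$ and any bounded interval $I$, there are $\hat t,C>0$ such that the solutions of* (1), (5) *with $t_0\ge\hat t$, $c\in I$ and $x^0\in B_\delta(x^*)$ satisfy*

$$\|x(t)-x^*\|\le C\Big(a(t)+\frac{t_0}t\|x^0-x^*\|\Big)\quad\text{for all }t\ge t_0. \tag{6}$$

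*In particular, $\|x(t)-x^*\|=O(a(t))$.*

The condition $t_0\ge\hat t$ amounts to a shift of the controller's clock. It plays the role of the smallness of $\varepsilon$ in [8].

**Corollary 1 (Sharpness):** *Let $\lambda>1/\mu_1$. Both of the following rules satisfy* (R1)–(R3).

(i) *The rule $a=\sqrt\lambda\,t^{-1/p}$, $\omega=t^{(1-s)/p}$, $K=t^{s/(kp)}$ gives $u\in\mathcal U^{m,k}$ and the error $O(t^{-1/p})$.*

(ii) *The rule $a=\sqrt\lambda/(\sqrt t\ln t)$, $\omega=K=\ln t$ gives $u\in\mathcal U^{\rm an}$ and the error $O\big(1/(\sqrt t\ln t)\big)$.*

For $m=k$, the optimal rate is therefore $t^{-\frac12-\frac1{2k}}$. The next statement places system (2) on this scale.

**Proposition 1:** *In* (2), *let $\varepsilon>0$, $F_{1j},F_{2j}\in C^1(\mathbb R)$, and let $\gamma\ge0$ be continuous and nonincreasing. Then, for every $c$ and almost every $x^0$ such that $(c,x^0)$ is convergent,*

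$$\limsup_{T\to\infty}\frac1{\ln T}\int_{t_0}^T\|x(t)-x^*\|^2dt>0.$$

*Remark 1:* Theorem 3 with $K=1$ and $\omega=2\pi/\varepsilon$ gives the error $O(t^{-1/2})$ for (2) with $F_{1j}=\sin$, $F_{2j}=\cos$ and $\gamma=\sqrt{\lambda/t}$. By Proposition 1, no other nonincreasing step size or choice of $F_{1j},F_{2j}$ improves this order. Moreover, the accumulated loss $\int^\infty(J(x(t))-c)\,dt$ is infinite for almost every convergent solution of (2). It is finite for both rules of Corollary 1.

*Remark 2:* Exceptional values of $c$ do occur. For $n=1$, $J_0=x^2$, $u=-z$ and $c=0$, every solution with $x^0>0$ decays like $1/t$, although $u\in\mathcal U^{\rm an}$. Thus a feedback can beat the bounds at a correctly guessed optimal value, but not on a set of values of positive measure. This parallels Le Cam's theorem on superefficient estimators [15].

Finally, consider controllers with a filter state $\xi\in\mathbb R^d$:

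$$\dot x=u(t,\xi,J(x)),\qquad\dot\xi=f(t,\xi,J(x)). \tag{7}$$

Theorems 1 and 2 do not cover them, but the barrier $1/t$ persists if the filter is contracting. An example is the washout filter $f=\ell(z-\xi)$.

**Theorem 4:** *Let $u,f$ and their first derivatives in $(\xi,z)$ be continuous. Suppose that, for some $L,\ell>0$ and all arguments, $\|\partial_\xi u\|,\|\partial_zu\|,\|\partial_zf\|\le L$ and*

$$\big(f(t,\xi,z)-f(t,\tilde\xi,z),\,\xi-\tilde\xi\big)\le-\ell\|\xi-\tilde\xi\|^2.$$

*Then, for every $c$ and almost every initial state whose solution of* (7) *exists for all $t\ge t_0$,*

$$\limsup_{t\to\infty}\,t\|x(t)-x^*\|\ge\frac{\ell}{2L\mu_2(\ell+2L)}.$$

The order $1/t$ is attained by Corollary 1(i) with $k=1$. Theorem 4 also shows that unbounded gains, such as those of [6], are necessary for exponential convergence with contracting filters.

### C. Proof of Theorem 1

In all proofs we take $x^*=0$. In the proofs of the lower bounds we also shift time so that $t_0=0$. The sets of pairs defined below are Borel, by continuous dependence of solutions on $(c,x^0)$.

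The divergence of the vector field (1) along a solution is

$$\Delta(t)=\big(\partial_zu(t,J(x(t))),\nabla J(x(t))\big).$$

**Lemma 1:** *Fix $p,\sigma,\Lambda,\beta,C_0>0$. Suppose that for every large $T$ there are a value $c$ and a compact set $X\subset D$, $|X|\ge\sigma$, such that all solutions starting in $X$ exist on $[0,T]$ and satisfy*

$$\int_0^T\|x\|^pdt\le\Lambda\ln T,\qquad\int_0^T|\Delta|\,dt\le C_0+\beta\ln T.$$

*Then $\beta\ge n/p$.*

*Proof:* By Fubini's theorem, there is a $t\in[0,T]$ with $\int_X\|x(t)\|^pdx^0\le|X|\Lambda T^{-1}\ln T$. By Markov's inequality, the map $x^0\mapsto x(t)$ sends at least half of $X$, in measure, into the closed ball of radius $(2\Lambda T^{-1}\ln T)^{1/p}$. This map is injective and $C^1$. By Liouville's formula, its Jacobian is $\exp\int_0^t\Delta\ge e^{-C_0}T^{-\beta}$. Hence

$$\tfrac12\sigma e^{-C_0}T^{-\beta}\le|B_1(0)|\,(2\Lambda T^{-1}\ln T)^{n/p}.$$

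Letting $T\to\infty$ proves the claim. ∎

Replacing $x,u,\mu_2$ by $x/M,u/M,M^2\mu_2$ reduces the theorem to the case $M=1$. Let $\Lambda>0$ be such that the left-hand side of (4) is less than $\Lambda$ on a set of convergent pairs of positive measure. It suffices to prove $\Lambda\ge\kappa n/\mu_2$. In this subsection, $C$ denotes constants that depend only on $m$ and $k$.

*a) Reduction to uniform estimates:* By Egorov's theorem and inner regularity, there is a compact set $S\subset I\times D$ of positive measure on which $x(t)\to0$ uniformly and

$$\int_0^T\|x\|^pdt\le\Lambda\ln T\quad\text{for all }T\ge T_1, \tag{8}$$

with a common $T_1\ge2$. Put

$$S_c=\{x^0:(c,x^0)\in S\},\qquad E=\{c:|S_c|>0\}.$$

Then $|E|>0$. By the Lebesgue density theorem, there are $\sigma>0$, $h_0\in(0,1)$ and a measurable $E'\subset E$ with $|E'|\ge|E|/2$ such that

$$|S_c|\ge\sigma,\qquad|E\cap[c-h,c+h]|\ge h\qquad(c\in E',\ 0<h\le h_0). \tag{9}$$

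After decreasing $h_0$, we also have $[c-h_0,c+h_0]\subset I$ for all $c\in E$.

Fix a positive $\eta\le\min\{h_0,1/\mu_2\}$ with $\overline{B_\eta(0)}\subset D$. One more smallness condition on $\eta$, involving only $h_0,m,k$, is imposed in step c). Choose $T_2\ge T_1$ such that $\|x(t)\|\le\eta$ on $S$ for $t\ge T_2$. For these $t$,

$$|J_0(x(t))|\le\tfrac12\mu_2\|x(t)\|^2\le\|x(t)\|\le h_0, \tag{10}$$

so $J(x(t))\in I$ whenever $c\in E$. By compactness, $\int_0^{T_2}|\Delta|\,dt\le C_0$ on $S$ for some $C_0$.

Suppose first that $p=1$, and take $c\in E'$. Then $|\Delta|\le\mu_2\|x\|$ for $t\ge T_2$. Lemma 1 with $X=S_c$ gives $\mu_2\Lambda\ge n$, as required. From now on we assume $p>1$, that is, $m\ge1$ and $k\ge2$. Fix $T>T_2$.

*b) Estimate of $u(t,c)$ for $c\in E$:* Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$ and $\int\tau^i\psi(\tau)d\tau=0$ for $1\le i\le m-1$. By Taylor's formula, for $t\in[T_2,T]$ and $h\in(0,1]$,

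$$\Big\|u(t,c)-\int_0^1\psi(\tau)u(t+h\tau,c)\,d\tau\Big\|\le Ch^m.$$

Take any solution starting in $S_c$. By (10), $\|u(\cdot,c)-\dot x\|\le\|x\|$ on $[T_2,\infty)$. Moreover,

$$\int_0^1\psi(\tau)\dot x(t+h\tau)\,d\tau=-\frac1h\int_0^1\psi'(\tau)x(t+h\tau)\,d\tau.$$

With $Y=\mathcal M(\|x\|1_{[T_2,T+1]})\le\eta$, we obtain

$$\|u(t,c)\|\le C\big(h^m+Y(t)/h\big).$$

Take $h=Y(t)^{1/(m+1)}$, or let $h\to0$ if $Y(t)=0$. This gives $\|u(t,c)\|\le CY(t)^s$. Put $q=p/s>1$. The maximal inequality in $L^p$ and (8) now yield, for all $c\in E$,

$$\sup_{t\in[T_2,T]}\|u(t,c)\|\le C\eta^s,\qquad\int_{T_2}^T\|u(t,c)\|^qdt\le C\Lambda\ln T. \tag{11}$$

*c) Estimate of $\partial_zu(t,c)$ for $c\in E'$:* Fix $t\in[T_2,T]$ and put $W=\mathcal M(\|u(t,\cdot)\|1_E)$. By (11), $W\le C\eta^s$. We take $\eta$ so small that this bound is at most $h_0^k$.

Let $c\in E'$ and $0<h\le h_0$. By (9) and Markov's inequality, the set

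$$\{z\in E\cap[c-h,c+h]:\ \|u(t,z)\|\le4W(c)\}$$

has measure at least $h/2$. It therefore contains points $z_1,\dots,z_k$ at mutual distances at least $h/(4k)$. Indeed, each chosen point excludes only an interval of length $h/(2k)$.

Let $P$ be the Taylor polynomial of $u(t,\cdot)$ at $c$ of degree $k-1$. Then $\|P(z_i)\|\le4W(c)+h^k$. Lagrange interpolation at $z_1,\dots,z_k$ gives

$$\|\partial_zu(t,c)\|=\|P'(c)\|\le C\,\frac{W(c)+h^k}h.$$

Take $h=W(c)^{1/k}\le h_0$, or let $h\to0$ if $W(c)=0$. Then $\|\partial_zu(t,c)\|\le CW(c)^{(k-1)/k}$.

Put $p'=p/(p-1)$. By (3), $p'(k-1)/k=q$. The maximal inequality in $L^q$ thus implies

$$\int_{E'}\|\partial_zu(t,c)\|^{p'}dc\le C\int_E\|u(t,c)\|^qdc.$$

Integrate over $t\in[T_2,T]$ and use (11) and $|E|\le2|E'|$. It follows that some $c=c(T)\in E'$ satisfies

$$\int_{T_2}^T\|\partial_zu(t,c)\|^{p'}dt\le C\Lambda\ln T. \tag{12}$$

*d) Contraction of volume:* Consider this $c$ and any solution starting in $S_c$. Since $k\ge2$, estimate (10) gives

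$$|\Delta(t)|\le\mu_2\|x(t)\|\big(\|\partial_zu(t,c)\|+\|x(t)\|\big),\qquad t\ge T_2.$$

Here $\|x(t)\|^2\le\|x(t)\|^p$. By Hölder's inequality, (8) and (12),

$$\int_0^T|\Delta|\,dt\le C_0+C\mu_2\Lambda\ln T.$$

Lemma 1 with $X=S_{c(T)}$ gives $C\mu_2\Lambda\ge n/p$, which proves (4). ∎

### D. Proof of Theorem 2

We need a Bernstein inequality on an arbitrary compact set. A sharp inequality of this type at interior points is given in [16]. Our sets may have no interior, so we derive an almost-everywhere version from standard potential theory.

**Lemma 2:** *Let $E\subset\mathbb R$ be compact with $|E|>0$. For almost every $c\in E$ there is a constant $A$ such that $|P'(c)|\le AN\max_E|P|$ for all $N\ge1$ and all polynomials $P$ of degree at most $N$.*

*Proof:* Polar subsets of $\mathbb R$ are Lebesgue null [17, Theorem 5.3.2]. Hence $E$ has positive capacity and an equilibrium measure $\nu$. Consider the subharmonic function

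$$g(\zeta)=\int\ln|\zeta-z|\,d\nu(z)-\ln\operatorname{cap}E.$$

By Frostman's theorem [17, Theorem 3.3.4], $g\ge0$ on $\mathbb C$, and $g=0$ on $E$ outside a polar set. By Bernstein's lemma [17, Theorem 5.5.7], $|P(\zeta)|\le e^{Ng(\zeta)}\max_E|P|$ on $\mathbb C$.

For almost every $c\in E$, we therefore have $g(c)=0$. By differentiation of measures, for almost every $c$ there is also an $A_1$ with $\nu([c-r,c+r])\le A_1r$ for all $r>0$. At a point with both properties, the mean of $g$ over the circle $|\zeta-c|=r$ equals

$$g(c)+\int\ln^+\frac r{|c-z|}\,d\nu(z)=\int_0^r\frac{\nu([c-\rho,c+\rho])}\rho\,d\rho\le A_1r.$$

Since $g$ is nonnegative and subharmonic, Poisson's inequality gives $g\le3A_1r$ on $|\zeta-c|\le r/2$. With $r=2/N$, we get $|P|\le e^{6A_1}\max_E|P|$ on $|\zeta-c|\le1/N$. Cauchy's estimate completes the proof. ∎

Suppose that the theorem fails. Choose a bounded open interval $I$ such that the pairs in question have positive measure in $I\times D$, and let $M,b$ correspond to $I$. By Egorov's theorem, there is a compact set $S\subset I\times D$ of positive measure on which

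$$\|x(t)\|=o\big(1/(\sqrt t\ln t)\big)\quad\text{uniformly}.$$

We may assume that the projection $E$ of $S$ to the $c$-axis lies within distance $b/4$ of a point $c_0\in I$. Put $N=\lceil\ln t\rceil$, so that $(N+1)4^{-N}=O(1/t)$. Polynomial inequalities are applied componentwise.

*a) Estimate of $u(t,c)$:* For $c\in E$ and $|\tau|\le b/4$, put $U(\tau)=\int_t^{t+\tau}u(r,c)\,dr$. Any solution starting in $S_c$ satisfies $\dot x=u(\cdot,c)+O(\|x\|^2)$. Hence $U(\tau)=o(1/(\sqrt t\ln t))$, uniformly in $c$ and $\tau$.

The Taylor polynomial $P$ of $U$ at $0$ of degree $N$ differs from $U$ by $O(4^{-N})=O(1/t)$ on $|\tau|\le b/4$. The classical Bernstein inequality $|P'(0)|\le\frac{4N}b\max_{|\tau|\le b/4}|P|$ gives

$$u(t,c)=P'(0)=o(t^{-1/2})\quad\text{uniformly in }c\in E.$$

*b) Estimate of $\partial_zu(t,c)$:* Fix $c\in E$ such that $|S_c|>0$ and Lemma 2 applies. Let $P$ now be the Taylor polynomial of $u(t,\cdot)$ at $c_0$ of degree $N$. On $E$, both $P-u(t,\cdot)$ and $P'-\partial_zu(t,\cdot)$ are $O((N+1)4^{-N})=O(1/t)$. Step a) and Lemma 2 therefore give

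$$\partial_zu(t,c)=o(t^{-1/2}\ln t).$$

*c) Contraction of volume:* Uniformly on $S_c$,

$$|\Delta(t)|\le\mu_2\|x\|\big(\|\partial_zu(t,c)\|+O(\|x\|^2)\big)=o(1/t).$$

Thus the hypotheses of Lemma 1 hold with $p=2$, $X=S_c$ and arbitrarily small $\beta>0$. This is a contradiction. ∎

### E. Proof of Theorem 3

Fix $\delta<\delta_1<\delta_2<\operatorname{dist}(0,\partial D)$, and consider a solution as long as $\|x\|\le\delta_1$. All $O$- and $o$-terms refer to $t\to\infty$. They are uniform in $c\in I$ and $\|x\|\le\delta_1$, and do not depend on $t_0$. We write $\mathcal E$ for any vector with

$$\|\mathcal E\|\le O(a)+o(1)\|x\|.$$

By (R2), $a\to0$. By (R1), $K/(t\omega)=a^2K^2/\lambda\to0$. Hence (R3) gives $\dot K=o(\omega)$ and $\ddot K=o(\omega/t)$.

*a) Removal of the main oscillation:* Put $\vartheta_j=j\phi+KJ(x)$, so that $\dot x_j=\sqrt{2j}\,a\omega\sin\vartheta_j$. Then $\dot\vartheta_j=\omega_j+w$, where

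$$\omega_j=j\omega+c\dot K=j\omega(1+o(1)),\qquad w=\dot KJ_0(x)+K(\nabla J(x),\dot x)=o(\omega).$$

Note that the unknown value $c$ is absorbed into the frequencies $\omega_j$. Define

$$a_j=\frac{\sqrt{2j}\,a\omega}{\omega_j},\qquad y_j=x_j+a_j\cos\vartheta_j.$$

Then $a_j=\sqrt{2/j}\,a(1+o(1))$, $\dot a_j=O(a/t)$, and

$$\dot y_j=\dot a_j\cos\vartheta_j-a_jw\sin\vartheta_j.$$

We have $a_j\dot KJ_0(x)=O(aK/t)\|x\|^2=o(1/t)\|x\|$. Substituting $\dot x$ into the remaining part of $w$ and using (R1), we obtain

$$\dot y=-\frac\lambda t(\mathrm{Id}+Q)\nabla J(x)+\frac{\mathcal E}t,\qquad(\mathrm{Id}+Q)_{ji}=2\sqrt{i/j}\,\sin\vartheta_i\sin\vartheta_j.$$

*b) Removal of $Q$:* Define the matrix $R$ by

$$R_{ji}=\frac{\sqrt{i/j}}\omega\Big(\frac{\sin(\vartheta_i-\vartheta_j)}{i-j}-\frac{\sin(\vartheta_i+\vartheta_j)}{i+j}\Big),$$

where the first term in the parentheses is omitted for $i=j$. Since $\dot\vartheta_j=\omega(j+o(1))$ and $\dot\omega/\omega^2\to0$, we have $R=O(1/\omega)$ and $\dot R=Q+o(1)$. Also, $R\,\nabla^2J(x)\dot x=O(a)$. Therefore $v=y+\frac\lambda tR\nabla J(x)$ satisfies

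$$v=x+\mathcal E,\qquad\dot v=-\frac\lambda t\nabla J(x)+\frac{\mathcal E}t. \tag{13}$$

*c) Decay of the solutions:* For large $t$, (13) gives $\|v\|\le\delta_2$ and $\|x\|\le2\|v\|+O(a)$. Since $\nabla J$ is Lipschitz on $\overline{B_{\delta_2}(0)}$, we may replace $\nabla J(x)$ by $\nabla J(v)$ in (13). Fix $\beta\in(1,\lambda\mu_1)$. If $\hat t$ is large, Assumption 1 yields, for the upper Dini derivative,

$$D^+\|v\|\le-\frac\beta t\|v\|+\frac{Ca(t)}t,\qquad t\ge t_0.$$

As $ta(t)$ is nondecreasing,

$$\int_{t_0}^t\Big(\frac\tau t\Big)^\beta\frac{a(\tau)}\tau\,d\tau\le t^{1-\beta}a(t)\int_0^t\tau^{\beta-2}d\tau=\frac{a(t)}{\beta-1}.$$

The comparison principle now gives

$$\|v(t)\|\le\Big(\frac{t_0}t\Big)^\beta\|v(t_0)\|+\frac{Ca(t)}{\beta-1}. \tag{14}$$

*d) Existence for all times:* Both $a$ and $\|v-x\|$ tend to zero uniformly. Hence, for large $\hat t$, (14) implies $\|x(t)\|\le(\delta+\delta_1)/2$. The solution therefore never reaches $\|x\|=\delta_1$, and (14) holds for all $t\ge t_0$. Finally, $\|v(t_0)\|\le2\|x^0\|+O(a(t_0))$ and $a(t_0)t_0/t\le a(t)$. Together with (14), this proves (6). ∎

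### F. Proof of Corollary 1

Conditions (R1)–(R3) follow by substitution, using $p=1+s-s/k$ and $s<1$. It remains to check that $u$ belongs to the stated classes.

In case (i), $a\omega=\sqrt\lambda\,t^{-s/p}$ and $\omega^m=K^k=t^{s/p}$. For bounded $z$, every time derivative of positive order of the phases $j\phi+Kz$ is $O(\omega)$. Every derivative of $a\omega$ is $O(a\omega)$. Hence $\partial_t^iu=O(a\omega\cdot\omega^i)$ is bounded for $i\le m$, and $\partial_z^iu=O(a\omega K^i)$ is bounded for $i\le k$.

In case (ii), we may take

$$u_j(t,z)=\sqrt{2j\lambda/t}\,\sin\big(j(t\ln t-t)+z\ln t\big),\qquad t\ge e^2.$$

Let $z$ be bounded, and move either $t$ or $z$ in the complex plane by at most $b=1/(2n)$. The imaginary part of the phase is then at most $\frac12\ln t+O(1)$ in absolute value. Thus the sine is $O(\sqrt t)$, and $u_j$ stays bounded. Cauchy's estimates give $u\in\mathcal U^{\rm an}$. ∎

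### G. Proof of Proposition 1

Suppose that the claim fails for some $c$. By Egorov's theorem, there is a compact set $X$ of positive measure on which $x(t)\to0$ and $\int_0^T\|x\|^2dt=o(\ln T)$ uniformly.

Since $F_{11}F_{21}'-F_{21}F_{11}'=-1$, the numbers $F_{11}(c)$ and $F_{21}(c)$ are not both zero. Hence $\dot x_1=\gamma(t)(\chi(t)+o(1))$, where $\chi$ is a sinusoid of period $\varepsilon$ and amplitude $\chi_0>0$.

Each interval $[l\varepsilon,(l+1)\varepsilon]$ contains a subinterval of length $\varepsilon/6$ on which $\chi\ge\chi_0/2$. For large $l$, we have $\dot x_1\ge\frac14\chi_0\gamma((l+1)\varepsilon)$ on this subinterval. If a function has derivative at least $\alpha\ge0$ on an interval of length $h$, then the integral of its square is at least $\alpha^2h^3/12$. Consequently,

$$\int_{(l+1)\varepsilon}^{(l+2)\varepsilon}\gamma^2dt\le\varepsilon\gamma^2((l+1)\varepsilon)\le C\int_{l\varepsilon}^{(l+1)\varepsilon}\|x\|^2dt,$$

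with $C$ independent of $l$. Summing over $l$ gives $\int_0^T\gamma^2dt=o(\ln T)$.

Since $|\Delta|\le C\gamma\|x\|$, the Cauchy–Schwarz inequality yields $\int_0^T|\Delta|\,dt=o(\ln T)$ uniformly on $X$. This contradicts Lemma 1 with $p=2$. ∎

### H. Proof of Theorem 4

Denote the claimed lower bound by $\eta$, and put $\alpha=L\mu_2\eta$. Then $\alpha(1+2L/\ell)=1/2$. For a large integer $T$, let $S_T$ be the set of states at time $T$ whose solutions exist and satisfy $\|x(t)\|\le\eta/t$ for all $t\ge T$. The flow up to time $T$ is a $C^1$ diffeomorphism between open sets. It is therefore enough to prove $|S_T|=0$ for all large $T$.

Suppose that two solutions starting in $S_T$ have $\xi(T)=\tilde\xi(T)$ and $x(T)\ne\tilde x(T)$. Put $d_x=\|x-\tilde x\|$ and $d_\xi=\|\xi-\tilde\xi\|$. We have $|J(x)-J(\tilde x)|\le\mu_2\eta\,d_x/t$. Hence, while $d_x>0$,

$$\dot d_x\ge-Ld_\xi-\frac\alpha td_x,\qquad D^+d_\xi\le-\ell d_\xi+\frac\alpha td_x.$$

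The ratio $r=td_\xi/d_x$ thus satisfies $r(T)=0$ and

$$D^+r\le\alpha-\ell r+\frac rt(1+\alpha+Lr).$$

For large $T$, the right-hand side is negative at $r=2\alpha/\ell$, so $r\le2\alpha/\ell$. It follows that $\dot d_x\ge-d_x/(2t)$. Therefore $d_x(t)\ge d_x(T)\sqrt{T/t}$ for all $t\ge T$, which contradicts $d_x\le2\eta/t$.

Each slice $\{\xi=\mathrm{const}\}$ of $S_T$ thus contains at most one point, and $|S_T|=0$ by Fubini's theorem. ∎

## III. Example

Let $n=1$, $J(x)=\frac12x^2+c$ and $\lambda=2$. The table lists the feedbacks from Remark 1 and Corollary 1. For $c$ and $x^0$ in bounded sets and $t_0$ large, each has an error of the stated order. By Proposition 1 and Theorems 1 and 2, no feedback of the same class has an error of smaller order on a set of pairs $(c,x^0)$ of positive measure.

| Class | Feedback $u(t,z)$ | Optimal order |
|---|---|---|
| System (2), nonincreasing $\gamma$ | $2t^{-1/2}\sin(t+z)$ | $t^{-1/2}$ |
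| $\mathcal U^{\rm an}$ | $2t^{-1/2}\sin(t\ln t-t+z\ln t)$ | $t^{-1/2}/\ln t$ |
| $\mathcal U^{2,2}$ | $2t^{-1/2}\sin(\frac45t^{5/4}+zt^{1/4})$ | $t^{-3/4}$ |
| $\mathcal U^{1,1}$ | $2t^{-1/2}\sin(\frac23t^{3/2}+zt^{1/2})$ | $t^{-1}$ |
| $\mathcal U^{0,k}$, any $k\ge1$ | $2\sin(\frac12t^2+z)$ | $t^{-1}$ |

The first four feedbacks have the same input amplitude and the same averaged system $\dot{\bar x}=-2\bar x/t$. Their rates differ because weaker smoothness requirements let the frequency and the phase gain grow faster, which shrinks the oscillation of $x$. The last feedback is a law with time-varying frequency of the type proposed in [8, Corollary 2]. Its rate is optimal even among the controllers with filters covered by Theorem 4.
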